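# Finite Element Gaussian Process Regression at Low Noise: A Superlinear Mesh Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed noise level, a sufficiently smooth Matérn prior can be replaced by a finite element representation with $n\ll N$ basis functions, where $N$ is the sample size, and refining the mesh further does no harm. We study how far this principle extends as the noise level $\tau$ decreases. We consider the $L^2$ risk of the posterior mean for multilinear elements on a uniform grid in $[0,1]^D$, with i.i.d. uniform design and $n$ at most polynomial in $N$. The truth is drawn from the prior, which has integer order $s$ and smoothness $\nu=s-D/2\in(0,2]$. Refinement is harmless, up to logarithms, when $N^{-\nu/D}\le\tau\le1$. For polynomially smaller noise, the choice $n\asymp N$ loses a power of $N$ in every dimension, and the loss persists for a range of superlinear $n$. For $D\le2$ we determine the risk up to logarithms on all meshes with $n\ge N^{1+\delta}$. With exact data and $n\asymp N^\alpha$, $\alpha\ge1$, the undiscretized rate is recovered up to logarithms if and only if $\alpha\ge6/5$ for $D=1$, and $\alpha\ge7/6$ for $D=2$.

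## 1. Introduction

The stochastic partial differential equation approach [12] replaces a Matérn Gaussian process (GP) by a finite element (FE) expansion whose $n$ coefficients have a sparse precision matrix. With $N$ observations it is customary to take $n\approx N$. Sanz-Alonso and Yang [16] asked whether this choice costs statistical accuracy. Using the theory of [18], they showed that at a fixed noise level, and for order $s>D$, the contraction rate in the empirical norm is preserved once $n\gtrsim N^{D/((2s-2D)\wedge4)}$. Their results suggest a single threshold beyond which the mesh no longer matters. Their simulations also indicate that rough fields may require $n\gg N$, but they prove no lower bound.

This paper identifies the noise level at which that picture breaks down, and describes what replaces it. We use the FE spaces of [16] and the mass-lumped precision matrix of their simulations. The design is uniformly distributed, the truth is drawn from the undiscretized prior, and errors are measured in $L^2$. For integer $s$ with $0<\nu=s-D/2\le2$, and $n$ at most polynomial in $N$, we prove the following.

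(i) If $N^{-\nu/D}\le\tau\le1$, the FE risk is, up to logarithms, the exact risk plus the approximation error of the mesh.

(ii) If $\tau$ is polynomially smaller, then $n\asymp N$ loses a power of $N$ in every dimension. With exact data the loss is at least a factor of order $N$, and the method is inconsistent when $s\le D$.

(iii) If $D\le2$, $\tau\le N^{-\nu/D}$ and $n\ge N^{1+\delta}$, the ratio of the FE risk to the exact risk is, up to logarithms,
$$1+\Big(\frac Nn\Big)^3\min\Big\{\frac{n^{-\nu/D}}{\tau},\ N\Big(\frac Nn\Big)^{D+1}\Big\}.$$

The loss comes from rare clusters of design points on which FE interpolation is nearly singular. Such a cluster amplifies the discretization error, and the prior spreads the amplified error over the surrounding region without data. A mesh with $n\approx N/\log^2N$ avoids the problem, so the risk is not monotone in $n$.

Kim, Bhattacharya and Pati [10] extended the contraction theory of [16] to a random resolution, again at fixed noise. Error bounds for the prior itself are given in [2, 4]. The criterion of [16] compares such bounds with $\tau^2/N$, so it gives no finite mesh size at $\tau=0$. The analysis in [15] covers noiseless and noisy Matérn regression, but without discretization. Stein [17] showed that low-rank approximations can give poor likelihoods when the nugget is small, and Guinness [7] showed that SPDE precision matrices on grids generally fail to approximate inverse Matérn covariances. Those results concern likelihoods and precision matrices rather than prediction risk at scattered sites.

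Several ingredients of our argument have precedents. A risk peak at $n\approx N$ is known as double descent [1, 13]. Heavy-tailed errors of interpolators fitted to noisy data are studied in [9, 20], and in [9] they also arise from small random spacings. Stability of least squares for $n\lesssim N/\log N$ is due to [3]. Our preliminary upper bounds adapt sampling inequalities [14, 19] and their localization to random points [11]. To our knowledge, the superlinear thresholds and the bounds that give them are new.

Section 2 fixes the setting and Section 3 states the results. Section 4 discusses open directions, and Section 5 contains the proofs.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm, and $S^+$ is the pseudoinverse of a matrix $S$. Constants in $\lesssim$ and $\asymp$ are independent of $N$, $h$ and $\tau$. We write $U\lessapprox V$ if $U\lesssim(\log N)^CV$ for some $C$. A subscript $P$ means that the implied constant is bounded in probability with respect to the design. We use $\mathbb E$ for expectation given the design and $\mathbb E_X$ for expectation over it. "With high probability" means with probability tending to one.

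## 2. Background and Problem Setting

### 2.1 Matérn-type Gaussian Processes

Fix $\kappa>0$ and an integer $s$ with $0<\nu:=s-D/2\le2$. This is the range in which linear elements approximate the field at its natural order. For $D\le2$ it consists of $(D,s)=(1,1),(1,2),(2,2),(2,3)$.

Let $\Psi_i$, $i\in\mathbb N_0^D$, be the orthonormal cosine basis on $\mathcal D=[0,1]^D$, and set
$$u=\sum_i\mu_i^{1/2}\xi_i\Psi_i,\qquad\mu_i=(\kappa^2+\pi^2|i|^2)^{-s},\qquad\xi_i\overset{\rm i.i.d.}{\sim}\mathcal N(0,1).$$
The Cameron–Martin space $\mathbb H$ has norm $\|f\|_{\mathbb H}^2=\sum_i\langle f,\Psi_i\rangle^2/\mu_i$. Termwise differentiation gives $\|f\|_{H^s}\lesssim\|f\|_{\mathbb H}$. For $f\in C_c^\infty((0,1)^D)$, integration by parts and Poincaré's inequality give $\|f\|_{\mathbb H}\lesssim|f|_{H^s}$.

### 2.2 Finite Element Representations

Divide $\mathcal D$ into cubic cells of side $h=1/K$. Let $V_h$ be the space of continuous functions that are multi-affine on each cell. Its dimension is $n=(K+1)^D$, and $I_h$ denotes nodal interpolation. With $M$, $G$ and $\widetilde M$ the mass, stiffness and lumped mass matrices, the FE prior on nodal values is $\mathcal N(0,Q^{-1})$, where
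$$Q=(\kappa^2M+G)\big[\widetilde M^{-1}(\kappa^2M+G)\big]^{s-1}.$$

The nodal vectors of $\Psi_i$, $i\in\{0,\dots,K\}^D$, are $\widetilde M$-orthogonal with norms of order one. Direct substitution shows that they are eigenvectors of $\widetilde M^{-1}(\kappa^2M+G)$ with eigenvalues $h^{-2}\mathsf a(\pi hi)$, where
$$\mathsf a(\xi)=\Big(\kappa^2h^2+\sum_{d=1}^D\frac{6(1-\cos\xi_d)}{2+\cos\xi_d}\Big)\prod_{d=1}^D\frac{2+\cos\xi_d}{3}\asymp h^2+|\xi|^2,\qquad\xi\in[-\pi,\pi]^D.$$

For a nodal vector $w$, let $v_w\in V_h$ and $F_w\in\operatorname{span}\{\Psi_i:i\in\{0,\dots,K\}^D\}$ be the functions with nodal values $w$. Put $P=h^{2\nu}Q$. The diagonalization gives
$$\|v_w\|_2^2\asymp h^D|w|^2,\qquad w^\top Qw\asymp\|F_w\|_{\mathbb H}^2,\qquad\|P\|\lesssim1.\tag{2.1}$$
At nodes more than $s$ cells from the boundary, $P$ acts as $\mathcal A^s$. Here $\mathcal A$ is the convolution on $\mathbb Z^D$ with symbol $\mathsf a$, which has a $3^D$-point stencil.

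### 2.3 Our Criterion: Matching Prediction Risks

We observe $Y_i=u(X_i)+\tau\eta_i$ for $1\le i\le N$. The $X_i$ are uniform on $\mathcal D$, the $\eta_i$ are standard normal, and these variables and $u$ are mutually independent. The known noise level $\tau\in[0,1]$ may depend on $N$. Throughout, $n\to\infty$ and $\log n=O(\log N)$.

Define $S$ by $(Sw)_i=v_w(X_i)$ and put
$$\lambda=Nh^D\asymp N/n,\qquad\sigma=\tau/h^\nu,\qquad B=S^\top S+\tau^2Q=S^\top S+\sigma^2P.$$
The FE posterior mean is $\widehat f_h=v_{\widehat w}$, where $\widehat w=B^{-1}S^\top Y$. At $\tau=0$ we take the limit, which is the least squares solution of minimal $Q$-norm. Let $\widehat f=\mathbb E[u\mid Y]$ be the exact posterior mean. We compare
$$R_h=\mathbb E\|\widehat f_h-u\|_2^2\qquad\text{and}\qquad R=\mathbb E\|\widehat f-u\|_2^2.$$
Both are functions of the design, and $R_h\ge R$. Our bounds concern typical designs rather than averages over designs.

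## 3. Main Results

### 3.1 Reduction to the Interpolation Residual

Let $r=u-I_hu$ and $\mathbf r=(r(X_i))_{i\le N}$. Set $m^2=h^{2\nu}$ if $\nu<2$, and $m^2=h^4\log(1/h)$ if $\nu=2$. Let $W=[1/4,3/4]^D$.

**Lemma 3.1.**

(a) Uniformly in $x$, we have $\mathbb Er(x)^2\lesssim m^2$. If $D=1$, then also $\mathbb E|r(x)-r(x')|^2\lesssim m^2|x-x'|/h$.

(b) Let $c\subset W$ be a cell with local coordinates $t\in[0,1]^D$. Every bounded linear map $\mathcal T$ from $C(c)$ to a Hilbert space satisfies $\mathbb E\|\mathcal Tu\|^2\gtrsim m^2\|\mathcal T(t_1^2)\|^2$.

**Lemma 3.2.** Let $\rho_*=h\vee(\log N/N)^{1/D}$. With high probability, for all $w$,
$$\|v_w\|_2^2\lesssim N^{-1}|Sw|^2+\rho_*^{2s}\,w^\top Qw.$$
If $n\le N/\log^2N$, the last term can be omitted.

The response of the estimator to the residual, and the benchmark rate, are
$$z=B^{-1}S^\top\mathbf r,\qquad T=\mathbb E\|v_z\|_2^2,\qquad\varepsilon_N^2=N^{-2\nu/D}+(\tau^2/N)^{\nu/s}.$$
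Note that $\varepsilon_N^2\asymp N^{-2\nu/D}$ when $\tau\le N^{-\nu/D}$.

**Proposition 3.3.** We have $\varepsilon_N^2\lesssim R\lesssim_P\varepsilon_N^2$ and
$$R_h\asymp_P\varepsilon_N^2+m^2+T.\tag{3.1}$$
If $\tau\ge h^\nu\wedge N^{-\nu/D}$, or if $n\le N/\log^2N$, then $R_h\lessapprox_P\varepsilon_N^2+m^2$.

This proves claim (i) of the introduction. Any further loss must come from $T$.

### 3.2 Unstable Clusters

Call a cell *occupied* if it contains a design point. A *block* is a connected component of occupied cells, where two cells are adjacent if they share a vertex. Apart from zero columns, $S$ is block diagonal with blocks $S_b$. A subscript $b$ restricts a vector to the nodes or design points of the block. Set
$$k=\max\{3,2^D\},\qquad q=\lfloor\nu\rfloor,\qquad\iota=2(\nu-q).$$
Thus $\iota=1$ for odd $D$ and $\iota=0$ for even $D$.

**Lemma 3.4.** For each $a\ge1$ there is a set $\mathcal C_a$ of $k$-point configurations, in units of $h$, with Lebesgue measure $\gtrsim1/a$. The points lie in one cell if $D\ge2$, and in two adjacent cells if $D=1$. If the design points of a block $b\subset W$ form such a configuration, then $S_b$ is invertible and
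$$\|S_b^{-1}\|\lesssim a,\qquad\mathbb E|S_b^{-1}\mathbf r_b|^2\gtrsim a^2m^2.$$

The next lemma shows that the error created by a cluster cannot stay local. It forces an amplitude that grows like the $q$-th power of the distance to the cluster. Let $\Lambda(x)=1$ for odd $D$, and $\Lambda(x)=\log(2+x)$ for even $D$.

**Lemma 3.5.** There is a constant $\ell_0$ with the following property. Let $b$ be as in Lemma 3.4 with $a\le1/\sigma$, and let $\ell\ge\ell_0$ be an integer. Suppose that a cube $U\subset W$ contains the sup-norm $3\ell h$-neighborhood of $b$ and no design points other than those of $b$. Then
$$|S_b^{-1}\mathbf r_b|\lesssim|S_bz_b|+\Lambda(\ell)\,\ell^{-q-D/2}|z|_U,$$
where $|z|_U$ is the Euclidean norm over the nodes interior to $U$.

### 3.3 The Mesh Threshold

**Theorem 3.6 (Lower bound).** In the setting of Section 2, let $D\ge1$, $0\le\tau\le N^{-\nu/D}$ and $n\gtrsim N$. Then
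$$\frac{R_h}{R}\gtrsim_P1+\frac{\lambda^{k-1+\iota/D}}{\Lambda(1/\lambda)^2}\min\Big\{\frac{h^\nu}{\tau},\,N\lambda^{k-1}\Big\}.$$

**Theorem 3.7 (Upper bound).** In the setting of Section 2, let $D\ge1$, $0\le\tau\le N^{-\nu/D}$ and $n\ge N^{1+\delta}$ for a fixed $\delta>0$. Then
$$\frac{R_h}{R}\lessapprox_P1+\lambda^3\min\Big\{\frac{h^\nu}{\tau},\,N\lambda^{(D\wedge2)+1}\Big\}.$$

For $D\le2$ we have $k-1=D+1$ and $k-1+\iota/D=3$, so the two bounds agree up to logarithms. Comparing exponents gives the threshold.

**Corollary 3.8.** In the setting of Section 2, let $D\le2$ and $\tau=N^{-\gamma}$ with $\nu/D<\gamma\le\infty$. Let $n\asymp N^\alpha$ with $\alpha\ge1$, and define
$$\alpha^*=\min\Big\{\frac{3+\gamma}{3+\nu/D},\ \frac{D+5}{D+4}\Big\}>1.$$
If $\alpha\ge\alpha^*$, then $R_h\lessapprox_PR$. If $\alpha<\alpha^*$, there is $c>0$ such that $R_h\ge N^cR$ with high probability.

**Remark 3.9 (The choice $n\asymp N$).** In this case Theorem 3.6 gives $R_h/R\gtrsim_P\min\{N^{-\nu/D}/\tau,N\}$. The exponent of the noise level $N^{-\nu/D}$ in Proposition 3.3 is therefore sharp in every dimension. At $\tau=0$ we get $R_h\gtrsim_PN^{1-2\nu/D}$, so the risk does not tend to zero when $s\le D$. This includes the common choice $s=2$ in two and three dimensions.

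**Remark 3.10 (Posterior contraction).** A centered Gaussian element $Z$ of a Hilbert space satisfies $\mathbb P(\|Z\|^2\le t\,\mathbb E\|Z\|^2)\le\sqrt{et}$, by Chernoff's bound. Given the design, this applies to $\widehat f_h-u$. For $\tau>0$ it also applies to the difference between a posterior draw and $u$, whose second moment is at least $R_h$. Hence the lower bound holds for the realized error and for the $L^2$ contraction radius.

The loss is invisible in the empirical norm used in [16]. Indeed, (5.2) and (5.3) below bound the in-sample risk by a multiple of $m^2+\tau^2$.

## 4. Discussion and Open Directions

At low noise, meshes that approximate the prior well can still give poor predictions. In the setting of Corollary 3.8, refining beyond $n\asymp N$ removes the loss only at $n\approx N^{\alpha^*}$.

**Inflating the Nugget.** Compute $\widehat f_h$ with the working noise level $\tau\vee(h^\nu\wedge N^{-\nu/D})$. Its risk is at most what it would be if the data had that noise level. Proposition 3.3 bounds this by $\varepsilon_N^2+m^2$, up to logarithms. Similar regularization appears in [19], and a related variance correction in [6].

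**Other Priors.** At $\tau=0$, every least squares fit in $V_h$ has nodal error $S_b^{-1}\mathbf r_b$ on the clusters of Lemma 3.4. Suppose that $n\gtrsim N$ and $N\lambda^{k-1}\to\infty$. The count in the proof of Theorem 3.6 then gives a risk $\gtrsim_Ph^Dm^2(N\lambda^{k-1})^2$. No other nondegenerate Gaussian prior on $V_h$ can therefore remove the superlinear range entirely.

**Higher Dimensions.** For $D\ge3$ our bounds do not match. With exact data there is a polynomial loss for $1\le\alpha<1+(2^{D+1}-2+\iota/D)^{-1}$, and none for $\alpha\ge7/6$. We expect the first exponent, which is $46/43$ for $D=3$, to be the true one. We also claim no matching upper bound at $n\asymp N$, where blocks have unbounded size.

**Other Meshes.** Our grid is chosen independently of the design. If all design points are vertices, then $\mathbf r=0$ and the mechanism disappears. Thresholds for simplicial and higher order elements, and for fractional $s$, remain open.

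## 5. Proof of Main Results

For a fixed design, $R$, $R_h$ and $z$ are continuous as $\tau\downarrow0$. All estimates below are uniform in $\tau$, so we assume $\tau>0$.

### Proof of Lemma 3.1

(a) We have $|\Psi_i-I_h\Psi_i|\lesssim(1\wedge h|i|)^2$, and $\sum_i\mu_i(1\wedge h|i|)^4\asymp m^2$. This gives the first bound.

For the second, it suffices to consider $t=|x-x'|/h\le1$. The increment of $\Psi_i-I_h\Psi_i$ is $O(\min\{t(hi)^2,thi,1\})$. Frequencies $i\le K$ contribute $O(t^2m^2)$. The others contribute at most a multiple of
$$h^{2s-2}\sum_{i\ge1}i^{-2}(1\wedge thi)^2\lesssim th^{2s-1}=tm^2.$$

(b) The Hilbert–Schmidt norm dominates the operator norm, so $\mathbb E\|\mathcal Tu\|^2\ge\|\mathcal Tf\|^2/\|f\|_{\mathbb H}^2$ for $0\ne f\in\mathbb H$.

Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that is even in each coordinate, equals one on $[-1,1]^D$, and is supported in $(-2,2)^D$. Let $x^0$ be the vertex $t=0$ of $c$. For $h\le\rho\le1/8$ define
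$$f_\rho(x)=(x_1-x_1^0)^2\chi\big((x-x^0)/\rho\big).$$
Then $f_\rho=h^2t_1^2$ on $c$, and $|f_\rho|_{H^s}\asymp\rho^{2-\nu}$. If $\nu<2$, take $f=f_h$.

If $\nu=2$, take $f=\sum_\rho f_\rho$ over $\rho=2^jh\le1/8$, $j\ge0$. Here $s\ge3$, so the derivatives of order $s$ of the summands are supported in essentially disjoint annuli. Hence $\|f\|_{\mathbb H}^2\lesssim\log(1/h)$. On $c$, the function $f$ equals $t_1^2$ times a factor of order $h^2\log(1/h)$. ∎

### Proof of Lemma 3.2

Let $L$ be a large fixed integer. Consider a cube $U$ of side $\rho\ge Lh$ that is a union of cells. Call it *full* if each of its $L^D$ congruent subcubes contains at least half its expected number of design points. By Chernoff's bound, $U$ fails to be full with probability at most $L^De^{-cN\rho^D}$.

Let $F\in H^s(U)$ and $v\in\{F,I_hF\}$. Since $\nu\ge1/2$, we have $H^s\subset C^{1/2}$. After scaling, for $x$ and $X_i$ in the same subcube,
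$$|F(x)-v(X_i)|\le CL^{-1/2}\big(\|F\|_{L^\infty(U)}+\rho^\nu|F|_{H^s(U)}\big).$$
Here we used that $v(X_i)$ is a convex combination of values of $F$ within distance $O(\rho/L)$ of $x$.

In each subcube choose the design point that minimizes $|v(X_i)|$, and take $L$ with $CL^{-1/2}\le1/2$. For full $U$ we obtain
$$\|F\|_{L^\infty(U)}^2\lesssim\frac1{N\rho^D}\sum_{X_i\in U}v(X_i)^2+\rho^{2\nu}|F|_{H^s(U)}^2.\tag{5.1}$$

Cover $\mathcal D$, with bounded overlap, by cubes whose side is a large multiple of $\rho_*$. With high probability they are all full. Apply (5.1) to $F=F_w$ and $v=v_w$, multiply by $\rho^D$, and sum. Since $|v_w|\le\|F_w\|_{L^\infty(U)}$ on $U$, the first claim follows from (2.1).

If $n\le N/\log^2N$, then with high probability each of the $L^D$ subcubes of every cell contains at least half its expected number of points. A multi-affine function oscillates on such a subcube by at most $2D/L$ times its supremum on the cell. The same argument, applied cell by cell, gives the second claim. ∎

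### Proof of Proposition 3.3

**Lower bounds.** Given the design, $\widehat f$ lies in a fixed space of dimension at most $N$. So $R$ is at least the sum of all but the $N$ largest $\mu_i$, which is $\asymp N^{-2\nu/D}$.

Conditioning also on all other coefficients shows that the posterior variance of $\langle u,\Psi_i\rangle$ is at least $(\mu_i^{-1}+2^DN/\tau^2)^{-1}$. Summing over $i$ gives $R\gtrsim(\tau^2/N)^{\nu/s}$.

Now apply Lemma 3.1(b) on each cell of $W$, with $\mathcal T$ the $L^2$ projection onto the orthogonal complement of the multi-affine functions. This gives $R_h\gtrsim m^2$. Altogether $R_h\gtrsim\varepsilon_N^2+m^2$.

**Decomposition.** Let $\mathbf u$ be the nodal vector of $u$. On the grid, $\Psi_i$ is a bounded multiple of the unique $\Psi_j$ with $j\in\{0,\dots,K\}^D$ and $j_d\equiv\pm i_d\pmod{2K}$. The coefficients of $F_{\mathbf u}$ are therefore independent. Since $2s>D$, their variances are $\lesssim\mu_j+K^{-2s}\lesssim\mu_j$. Hence $\operatorname{Cov}(\mathbf u)\le CQ^{-1}$.

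From $Y=S\mathbf u+\mathbf r+\tau\eta$ we get
$$\widehat w-\mathbf u=z+\zeta,\qquad\zeta=B^{-1}(\tau S^\top\eta-\tau^2Q\mathbf u),\qquad\operatorname{Cov}(\zeta)\le C\tau^2B^{-1}.\tag{5.2}$$
It follows that
$$\mathbb Ev_\zeta(x)^2\lesssim\sup\{v_w(x)^2:\tau^{-2}|Sw|^2+w^\top Qw\le1\}.$$
By (5.1), this is $\lesssim\tau^2/(N\rho^D)+\rho^{2\nu}$ whenever $x$ lies in a full cube of side $\rho$.

Choose a multiple $\rho_0\ge Lh$ of $h$ with $\rho_0\asymp h\vee\varepsilon_N^{1/\nu}$. For each $x$, fix cubes that contain $x$, are unions of cells, and have sides $1\wedge2^j\rho_0$, $j\ge0$. With high probability $\mathcal D$ is full. On this event let $\rho(x)$ be the side of the first full cube, and otherwise put $\rho(x)=0$.

Since $N\rho_0^D\gtrsim1$, the Chernoff bound above gives $\mathbb E_X\rho(x)^{2\nu}\lesssim\rho_0^{2\nu}$. Also $\tau^2/(N\rho_0^D)\lesssim\rho_0^{2\nu}$. Integrating over $x$ yields
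$$\mathbb E\|v_\zeta\|_2^2\lesssim_Ph^{2\nu}+\varepsilon_N^2.$$
Since $\widehat f_h-u=v_z+v_\zeta-r$, this estimate, Lemma 3.1(a) and the lower bounds prove (3.1).

The exact posterior variance at $x$ equals $\sup\{f(x)^2:\tau^{-2}\sum_if(X_i)^2+\|f\|_{\mathbb H}^2\le1\}$. The same argument, with $v=F$ and an auxiliary grid of spacing $\asymp N^{-1/D}$, gives $R\lesssim_P\varepsilon_N^2$.

**The stable regimes.** From $z^\top Bz=(Sz)^\top\mathbf r$ we get
$$|Sz|^2+\tau^2z^\top Qz\le|\mathbf r|^2,\qquad\mathbb E|\mathbf r|^2\lesssim Nm^2.\tag{5.3}$$
If $n\le N/\log^2N$, Lemma 3.2 gives $T\lesssim m^2$ with high probability. Otherwise $\rho_*\lessapprox N^{-1/D}$, and the lemma gives
$$T\lessapprox m^2+N^{-2\nu/D}m^2/\tau^2.$$
This is $\lessapprox m^2+N^{-2\nu/D}$ when $\tau\ge h^\nu\wedge N^{-\nu/D}$. ∎

### Proof of Lemma 3.4

**The case $D=1$.** Label three consecutive nodes $-1,0,1$. Place two points in the left cell, at local coordinates $t'\in[1/5,2/5]$ and $t''\in[3/5,4/5]$. Place the third in the right cell at $t\in[c_0/a,2c_0/a]$, where $c_0$ is a small constant. The first two rows of $S_b$ give
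$$|w_{-1}|+|w_0|\lesssim|S_bw|.\tag{5.4}$$
The third entry of $S_bw$ is $(1-t)w_0+tw_1$, so $\|S_b^{-1}\|\lesssim a$.

Now let $w=S_b^{-1}\mathbf r_b$. The line that interpolates $x^2-x$ at $t'$ and $t''$ takes the value $-(1-t')(1-t'')$ at $x=1$. Lemma 3.1(b) therefore gives $\mathbb Ew_0^2\gtrsim m^2$. Since $r$ vanishes at nodes, Lemma 3.1(a) bounds the variance of the third residual by $Ctm^2$. For small $c_0$ it follows that $\mathbb Ew_1^2\gtrsim m^2/t^2\gtrsim a^2m^2$.

**The case $D\ge2$.** Let $p_0(t)=t_1\cdots t_D-1/2$, and let $\Sigma$ be its zero set in $(0,1)^D$. Consider the function $t_1^2$ together with the multi-affine monomials other than $t_1\cdots t_D$. No two of these $2^D$ monomials have exponent vectors that differ by a multiple of $(1,\dots,1)$. In logarithmic coordinates on $\Sigma$ they are thus multiples of distinct exponentials, and so they are linearly independent. Choose $2^D$ points of $\Sigma$ at which their evaluation matrix is invertible.

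At this configuration $S_b$ has rank $2^D-1$, and its kernel is spanned by the nodal vector $\mathbf p_0$ of $p_0$. The vector $\mathbf c$ of values of $t_1^2-t_1$ is not in its range. Hence $\operatorname{adj}S_b=\mathbf p_0\,l^\top$ for a left null vector $l$ with $l^\top\mathbf c\ne0$. By Jacobi's formula, the gradient of $\det S_b$ with respect to the $i$-th point is $l_i\nabla p_0$. This is nonzero for some $i$.

On a small fixed neighborhood of the configuration, $\det S_b$ can therefore serve as a coordinate, and $|(\operatorname{adj}S_b)\mathbf c|\gtrsim1$. Let $\mathcal C_a$ be the part of this neighborhood where $c_0/a\le\det S_b\le2c_0/a$. For small $c_0$ it has measure $\gtrsim1/a$. On it, $\|S_b^{-1}\|\lesssim a$ and $|S_b^{-1}\mathbf c|\gtrsim a$. Lemma 3.1(b) gives the variance bound.

We record one more property. For $I\subset\{1,\dots,D\}$, let $g_I(j)=\prod_{d\in I}(2j_d-1)$ for $j\in\{0,1\}^D$, and $g_I=0$ elsewhere on $\mathbb Z^D$. These vectors form an orthogonal basis on the vertices of the cell. We have $g_I^\top\mathbf p_0=1$ for $I\ne\emptyset$, and $g_\emptyset^\top\mathbf p_0=1-2^{D-1}\ne0$. By continuity, the neighborhood can be chosen so that
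$$|w|\lesssim|S_bw|+|g_I^\top w|\qquad\text{for all }w\text{ and each }I.\tag{5.5}$$
∎

### Proof of Lemma 3.5

Put $E=\ell^{-q-D/2}|z|_U$ and $\psi=(Pz)_b$. The equation $Bz=S^\top\mathbf r$ shows that $Pz$ vanishes at nodes that belong to no block. On $b$ it reads
$$S_b^{-1}\mathbf r_b=z_b+\sigma^2(S_b^\top S_b)^{-1}\psi.$$
Since $\sigma\|S_b^{-1}\|\lesssim1$, it suffices to prove
$$|z_b|+|\psi|\lesssim|S_bz_b|+\Lambda(\ell)E.\tag{5.6}$$
We use lattice coordinates and note that $h\le1/\ell$.

**The case $D=1$.** The solutions of $\mathcal Aw=0$ are spanned by $e^{\pm\omega j}$, where
$$\cosh\omega=\frac{1+\kappa^2h^2/3}{1-\kappa^2h^2/6},\qquad\omega\asymp h.\tag{5.7}$$
We have $\mathcal A^sz=0$ at the nodes $2,\dots,2\ell$. Hence $z_j=f(j/\ell)$ for $2-s\le j\le2\ell$, where $f$ solves $(d^2/dx^2-\omega^2\ell^2)^sf=0$.

These solution spaces have dimension $2s$ and depend continuously on the bounded parameter $\omega\ell$. Equivalence of norms and a Riemann sum approximation give $\|f\|_{C^1[0,2]}\lesssim\ell^{-1/2}|z|_U$ for $\ell\ge\ell_0$.

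If $s=1$, this yields $|z_1|+|z_2|\lesssim E$. If $s=2$, it yields $|z_{j+1}-z_j|\lesssim E$ for $j=0,1,2$. The mirror estimates hold on the left. Together with (5.4), they give $|z_j|\lesssim|S_bz_b|+E$ for $|j|\le s+1$. These values determine $\psi$, so (5.6) follows.

**The case $D\ge2$.** For any lattice function $\phi$ supported in $[-2\ell,2\ell]^D$,
$$\psi^\top\phi_b=z^\top\mathcal A^s\phi.\tag{5.8}$$
The operator $\mathcal A^s$ is a finite sum, with bounded coefficients, of terms $h^{2s-l}\nabla^l$ with $0\le l\le2s$. Here $\nabla^l$ denotes a shifted difference of order $l$. Let $\chi$ be the cutoff from the proof of Lemma 3.1. We use two families of test functions.

First take $\phi(j)=\chi(j/\ell)\prod_{d\in I}(2j_d-1)$. Then $\mathcal A^s\phi=O(\ell^{|I|-2s})$, and it is supported on $O(\ell^D)$ nodes. By (5.8) and Cauchy–Schwarz,
$$|g_I^\top\psi|\lesssim\ell^{|I|+q-2\nu}E.\tag{5.9}$$

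Next define a lattice function $\Gamma_I$ by its Fourier transform,
$$\widehat\Gamma_I(\xi)=\big(1-\chi(\ell\xi)\big)\,\widehat g_I(\xi)\,\mathsf a(\xi)^{-s},\qquad\xi\in[-\pi,\pi]^D.$$
This is smooth and periodic, and it vanishes for $|\xi|\le1/\ell$. Since $\widehat g_I$ vanishes to order $|I|$ at zero, the derivatives of $\widehat\Gamma_I$ of order $p$ are $O(|\xi|^{|I|-2s-p})$. Integrating by parts $p$ times, with $p$ large, gives for $|j|\asymp\ell$ and $l\le2s$
$$|\nabla^l\Gamma_I(j)|\lesssim\ell^{-p}\int_{|\xi|\ge1/\ell}|\xi|^{l+|I|-2s-p}\,d\xi\lesssim\ell^{2\nu-|I|-l}.$$

The function $\mathcal A^s\Gamma_I-g_I$ has Fourier transform $-\chi(\ell\xi)\widehat g_I(\xi)$, so it is uniformly $O(\ell^{-D-|I|})$. Take $\phi(j)=\chi(j/\ell)\Gamma_I(j)$. The discrete Leibniz rule now gives $\mathcal A^s\phi=g_I+O(\ell^{-D-|I|})$, again with support on $O(\ell^D)$ nodes.

The multiplier $(1-\chi(\ell\xi))\mathsf a(\xi)^{-s}$ is even in each coordinate. So $\Gamma_I$ has the same parity as $g_I$ under every reflection $j_d\mapsto1-j_d$. Its restriction to the cell is therefore $\gamma_Ig_I$, where Parseval's identity gives
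$$\gamma_I=(4\pi)^{-D}\int\big(1-\chi(\ell\xi)\big)|\widehat g_I(\xi)|^2\mathsf a(\xi)^{-s}\,d\xi.$$
We have $\gamma_I\gtrsim1$ for all $I$, and $\gamma_I\lesssim\Lambda(\ell)\ell^{2\nu-2q}$ if $|I|=q$. By (5.8),
$$|\gamma_I\,g_I^\top\psi-g_I^\top z_b|\lesssim\ell^{q-|I|}E.\tag{5.10}$$

Since $q\le2\le D$, there is a set $I$ with $|I|=q$. For this set, (5.9) and (5.10) give $|g_I^\top z_b|\lesssim\Lambda(\ell)E$. Then (5.5) bounds $|z_b|$ as required.

Finally, use (5.9) for $|I|\le q$ and (5.10) for $|I|>q$. This gives $|\psi|\lesssim|z_b|+E$, which proves (5.6). ∎

### Proof of Theorem 3.6

Let $J=N\lambda^{k-1}$, fix $\epsilon\in(0,1)$, and put $a=\min\{1/\sigma,\epsilon J\}$. If $\lambda^{k-1}a$ is below any given constant, the claimed bound follows from $R_h\ge R$, with a constant depending on $\epsilon$. We may therefore assume that $\lambda^{k-1}a$ exceeds a large constant. In particular $a\ge1$, because $\lambda\lesssim1$.

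**Counting clusters.** Choose an integer $\ell\ge\ell_0$ with $\ell\asymp\lambda^{-1/D}$. The set $W$ contains $\asymp N$ disjoint cubes of $(9\ell)^D$ cells each. Call such a cube *good* if its design points form exactly one configuration from $\mathcal C_a$, placed at one of its central $\ell^D$ cells.

Suppose first that the design is a Poisson process of intensity $N$. The cubes are then good independently, each with probability
$$\gtrsim e^{-\lambda(9\ell)^D}\ell^D\lambda^k/a\asymp\lambda^{k-1}/a.$$
By Chebyshev's inequality there are $\gtrsim J/a$ good cubes, except with probability $O(a/J)=O(\epsilon)$.

The law of the i.i.d. design restricted to $W$ has a density with respect to the Poisson law. On configurations with $j$ points this density equals
$$\frac{\mathbb P\{\operatorname{Poi}(N(1-|W|))=N-j\}}{\mathbb P\{\operatorname{Poi}(N)=N\}}.$$
It is uniformly bounded by Stirling's formula, since $|W|\le1/2$. The count therefore also holds for our design, except with probability $O(\epsilon)$.

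**Summing their contributions.** Square the inequality of Lemma 3.5, take expectations, and sum over the good cubes. By Lemma 3.4, (2.1) and (5.3),
$$m^2Ja\lesssim Nm^2+\Lambda(\ell)^2\ell^{-2q}(\ell h)^{-D}T.$$
Since $Ja/N=\lambda^{k-1}a$ is large, the first term on the right can be absorbed. We have $(\ell h)^D\asymp1/N$ and
$$\ell^{2q}m^2\gtrsim\ell^{-\iota}(\ell h)^{2\nu}\asymp\lambda^{\iota/D}N^{-2\nu/D}.$$
Therefore $T\gtrsim N^{-2\nu/D}\Lambda(\ell)^{-2}\lambda^{k-1+\iota/D}a$. As $\epsilon$ is arbitrary, Proposition 3.3 completes the proof. ∎

### Proof of Theorem 3.7

If $\sigma\ge1$, Proposition 3.3 applies. So assume $\sigma<1$, and put $\ell=\lambda^{-1/D}$.

A block with at least $j$ design points contains $j$ of them within distance $O(jh)$ of one another. Hence, for fixed $j$,
$$\mathbb E_X\#\{\text{blocks with at least }j\text{ points}\}\lesssim N\lambda^{j-1}.\tag{5.11}$$
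Since $\lambda\lesssim N^{-\delta}$, with high probability every block has at most $j_0=j_0(\delta)$ points. We work on this event and on that of Lemma 3.2. All sums below range over blocks with at most $j_0$ points.

Define
$$a_b=\|S_b^+\|,\qquad\mathcal E_b=\min\{|S_b^+\mathbf r_b|,\ |\mathbf r_b|/\sigma\}^2.$$
By Lemma 3.1(a), $\mathbb E\mathcal E_b\lesssim m^2(a_b\wedge\sigma^{-1})^2$.

We also attach a weight $\theta_b$ to each block. It equals one unless $D=1$ and $b$ has at least three points. In that case we set $\theta_b=1\wedge(o_b^2/d_b)$, with $d_b$ and $o_b$ defined as follows.

- Count the consecutive empty cells on each side of $b$. Then $d_b$ is the smaller count, truncated to $[1,\ell]$.
- If $s=1$, then $o_b=1$. If $s=2$, then $o_b=1\vee(h/\operatorname{diam}\{X_i\in b\})$.

**Step 1: A deterministic bound.** We claim that
$$|z|^2\lessapprox\ell^{2s}\sum_b\theta_b\mathcal E_b.\tag{5.12}$$
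Let $\phi$ be a unit nodal vector, and put $y=\sigma^2B^{-1}\phi$ and $\pi=SB^{-1}\phi$. Then
$$\phi^\top z=\mathbf r^\top\pi,\qquad S^\top\pi+Py=\phi,\qquad Sy=\sigma^2\pi,\qquad\sigma^2|\pi|^2+y^\top Py=\phi^\top y.\tag{5.13}$$
Lemma 3.2 gives $|y|^2\lessapprox\ell^D|Sy|^2+\ell^{2s}y^\top Py\le\ell^{2s}\phi^\top y$. It follows that $\phi^\top y\le|y|\lessapprox\ell^{2s}$.

Set $Z_b=|S_b^\top\pi_b|+\sigma|\pi_b|$. Since $\pi_b$ is in the range of $S_b$, we have $\mathbf r_b^\top\pi_b=(S_b^+\mathbf r_b)^\top S_b^\top\pi_b$. Thus $|\mathbf r_b^\top\pi_b|\le\mathcal E_b^{1/2}Z_b$. By Cauchy–Schwarz, (5.12) will follow from
$$\sum_bZ_b^2/\theta_b\lessapprox\ell^{2s}.\tag{5.14}$$

By (5.13) and $\|P\|\lesssim1$, we have $\sum_bZ_b^2\lessapprox\ell^{2s}$. This covers all blocks with $\theta_b$ bounded below. It remains to treat $D=1$ and blocks for which $d_b$ exceeds a large constant and $o_b^2\le d_b$.

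With $\omega$ as in (5.7), we can factor $\mathcal A=\partial^\top\partial$, where
$$(\partial y)_j=(1-\kappa^2h^2/6)^{1/2}\big(e^{\omega/2}y_{j+1}-e^{-\omega/2}y_j\big).$$
Put $v=\partial^sy$, wherever this is defined on the grid. The operator $\partial^s$ is a combination of forward differences $\nabla^l$ with coefficients $O(h^{s-l})$. Hence
$$|v|^2\lesssim h^{2s-1}\|F_y\|_{H^s}^2\lesssim y^\top Py\lessapprox\ell^{2s}.$$

Label the nodes of $b$ as $0,\dots,p$, write $d=d_b$, and define
$$\beta_b^2=\frac1d\sum_{-d/2-s\le j\le p+d/2}\big(v_j^2+d^{2s}\phi_j^2\big).$$
These ranges have bounded overlap and $d\le\ell$, so $\sum_bd_b\beta_b^2\lessapprox\ell^{2s}$.

For $p<j\le p+d/2$, (5.13) reads $((\partial^\top)^sv)_j=\phi_j$. On the range $p+1-s\le j\le p+d/2$, the sequence $v$ is therefore a sum of two terms. One is $e^{\omega j}$ times a polynomial of degree less than $s$. The other is the solution with zero initial data, which is bounded by $Cd^{s-1}\sum|\phi_j|\lesssim\beta_b$.

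Since $\omega d\lesssim1$, the maximum of the first term is comparable to its root mean square. Thus $|v_j|\lesssim\beta_b$ on this range. The same argument applies on the left, for $-s\le j\le-1$. This bounds every $v_j$ whose stencil meets $b$ without being contained in it.

Multiply $S^\top\pi+Py=\phi$ by $y$ on the nodes of $b$ and sum by parts. We obtain
$$H_b^2:=\sum_{0\le j\le p-s}v_j^2+\sigma^2|\pi_b|^2\lesssim\beta_b|y_b|.$$
The vector $y_b$ is within $O(|\nabla^sy_b|)$ of a polynomial of degree less than $s$. On the block, such a polynomial is bounded by $Co_b$ times its largest absolute value at the design points. Therefore
$$|y_b|\lesssim o_b\big(|S_by_b|+|\nabla^sy_b|\big)\lesssim o_b\big(H_b+h|y_b|\big).$$
The last term can be absorbed, because $ho_b\le h\sqrt\ell\to0$. It follows that $H_b\lesssim o_b\beta_b$.

By (5.13), $Z_b\lesssim H_b+\beta_b\lesssim o_b\beta_b$. Hence $Z_b^2/\theta_b\lesssim d_b\beta_b^2$, which proves (5.14) and (5.12).

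Since $h^D\ell^{2s}m^2\lessapprox N^{-2\nu/D-1}$, we conclude that
$$T\lessapprox N^{-2\nu/D}\,\frac1N\sum_b\theta_b\,\frac{\mathbb E\mathcal E_b}{m^2}.\tag{5.15}$$
To bound this sum, we use that the design points are independent and uniform in their cells once we condition on which cell contains each point.

**Step 2: Small blocks.** We show that blocks with at most $(D\wedge2)+1$ points contribute $\lessapprox_PN$ to the sum in (5.15). Blocks with one point have $a_b\lesssim1$.

Suppose that $D=1$ and $b$ has two points $X_i,X_j$. Interpolating their residuals by an affine function and using Lemma 3.1(a) gives
$$\mathbb E|S_b^+\mathbf r_b|^2\lesssim m^2h/|X_i-X_j|.$$
With high probability all spacings exceed $N^{-3}$. The expected sum of $h/|X_i-X_j|$ over pairs with $N^{-3}\le|X_i-X_j|\le2h$ is $O(N^2h\log N)$, which is $O(N\log N)$.

Suppose that $D\ge2$ and $b$ has three points. Write $(x_i,y_i)$ for their first two coordinates in units of $h$. The functions $(x-x_2)(y-y_3)$ and $(x-x_3)(y-y_2)$ belong to $V_h$, have bounded nodal values on $b$, and vanish at the second and third points.

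Given the first point, their values there are independent. Each has modulus at most $1/t$ with probability $O(t^{-1}\log t)$, for $t\ge2$. Normalizing the larger one, and doing the same for each of the three points, produces a right inverse of $S_b$. Thus $a_b>t$ has conditional probability $O(t^{-2}\log^2t)$. For two points, the functions $x-x_2$ and $y-y_2$ give the same bound.

With high probability all these $a_b$ are therefore at most $N$. Their second moments truncated at $N$ are $O(\log^3N)$, and Markov's inequality gives the claim.

**Step 3: The remaining blocks.** Let $J=N\lambda^{(D\wedge2)+1}$. By (5.11), the expected number of remaining blocks is $O(J)$. We first show that, conditionally on the cells,
$$\mathbb P(a_b>t)\lesssim t^{-1}\log^Ct,\qquad t\ge2.\tag{5.16}$$

Choose a minor $\Delta$ of $S_b$ of the largest size that does not vanish identically. Almost surely this size is the rank of $S_b$. The product of the nonzero singular values is then at least $|\Delta|$, and each is $O(1)$. So $a_b\lesssim1/|\Delta|$.

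The minor is a multi-affine polynomial in the local coordinates of the points. Write $\Delta=\Delta_0+x\Delta_1$ for a coordinate $x$ on which it depends. Given the other coordinates, the event $|\Delta|\le1/t$ has probability at most $1\wedge2/(t|\Delta_1|)$. Induction on the number of variables proves (5.16), with one logarithm lost per variable. The constants are uniform because blocks with at most $j_0$ points have finitely many combinatorial types.

It follows that with high probability all remaining blocks have $a_b\le t_0:=(1\vee J)\log^{C+1}N$. Put $t_1=t_0\wedge\sigma^{-1}$. By (5.16), the conditional mean of $(a_b\wedge t_1)^2$ is $\lessapprox t_1$. If $D\ge2$, the remaining blocks therefore contribute $\lessapprox_PN\lambda^3t_1$ to the sum in (5.15).

Now let $D=1$. We claim that
$$\mathbb E_X\big[\theta_b(a_b\wedge t_1)^2\mid\text{cells}\big]\lessapprox1+t_1/d_b.\tag{5.17}$$
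There are three cases.

- If $s=1$, or if $b$ has at least three cells, then $o_b=1$ and (5.16) suffices.
- If $b$ is a single cell, then $a_b\lesssim h/\operatorname{diam}\{X_i\in b\}$. With at least three points this has tail $O(t^{-2})$, so the left side of (5.17) is $\lessapprox1$.
- If $s=2$ and $b$ has two cells, we rescale about their common node, as follows.

Let $x$ be the coordinate, in units of $h$, centered at that node. Let $\varsigma$ be the largest $|x|$ among the points of $b$, so that $o_b\le1/\varsigma$. The event $\varsigma\le2^{-j}$ has probability at most $2^{-3j}$. Given this event, the points dilated by $2^j$ have the original distribution.

In the basis $1,x_+,x_-$, the dilation multiplies two columns of the evaluation matrix by $2^j$. This matrix has full column rank almost surely. So $a_b\lesssim2^ja'$, where $a'$ satisfies (5.16), and the conditional mean of $(a_b\wedge t_1)^2$ is $\lessapprox2^jt_1$. Splitting according to $2^{-j-1}<\varsigma\le2^{-j}$ bounds the left side of (5.17), up to logarithms, by
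$$\sum_{j\ge0}2^{-3j}\Big(1\wedge\frac{4^j}{d_b}\Big)2^jt_1\lessapprox\frac{t_1}{d_b}.$$
This proves (5.17).

Finally, let $1\le d<\ell$. A block with at least three points and $d_b\le d$ has a further design point, or the boundary, within $O(d)$ cells. The expected number of such blocks is $O(N\lambda^3d)$. Summing over dyadic $d$, and using (5.11) when $d_b=\ell=1/\lambda$, gives
$$\mathbb E_X\sum_b1/d_b\lessapprox N\lambda^3.$$
So for $D=1$ the remaining blocks contribute $\lessapprox_PN+N\lambda^3t_1$.

In every dimension, (5.15) now yields
$$T\lessapprox_PN^{-2\nu/D}\big(1+\lambda^3\min\{\sigma^{-1},J\}\big).$$
The theorem follows from Proposition 3.3. ∎
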